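# Sharp limits on arm and bandwidth choices in discrete triangular kernel estimation for count data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete triangular kernel estimator of a probability mass function depends on an arm and a bandwidth. This work determines how well general rules can choose them. The criterion is the reduction in mean integrated squared error relative to the observed frequencies, with non-random bandwidths. For the nonparametric estimator, with error summed over all integers, no triangular kernel gains more than four times as much as the best kernel of arm one, whatever the distribution and sample size. Asymptotically this factor is sharp, and arm two is the unique maximin arm. No symmetric kernel shape guarantees more than 25/64 of the gain of the best arm, and exactly one attains this value. The best bandwidth formula based on $m$ continuous functionals of the distribution has worst-case asymptotic efficiency of exact order $N^{-2/m}$ over the arms $1,\dots,N$. With a Poisson start, that efficiency is zero for $m<N$, and no finite list of finite-arm kernel shapes guarantees a positive fraction of the best asymptotic gain.

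**Keywords:** discrete associated kernel; maximin efficiency; mean integrated squared error; optimal bandwidth; weighted Poisson distribution

## 1. Introduction

In continuous density estimation, the kernel and the density enter the asymptotic error through separate factors. One kernel is therefore best for all smooth densities [1], and one roughness functional gives the optimal bandwidth of every second-order kernel [2]. We study how much of this survives for count data.

Let $X_1,\dots,X_n$ be independent with probability mass function (p.m.f.) $f$ on $\mathbb N=\{0,1,\dots\}$. Write $\bar f_n$ for their frequencies and $\hat\Theta$ for their mean. For a symmetric p.m.f. $K$ on $\mathbb Z$, the nonparametric and semiparametric estimators are

$$\tilde f_n(x)=\frac1n\sum_{i=1}^nK(X_i-x),\qquad \hat f_n(x)=\frac1n\sum_{i=1}^nK(X_i-x)\frac{p(x;\hat\Theta)}{p(X_i;\hat\Theta)},$$

where $p(\cdot;\theta)$ is the Poisson p.m.f. See [3] for the first, and [4] for the second, which adapts [5].

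Senga Kiessé and Cuny [6] study both estimators with the triangular kernels of [7]. From an approximate error they derive an explicit bandwidth, which depends on $f$ through a single sum of squared second differences; see also [8]. They select the arm numerically, recommend $a\in\{1,\dots,5\}$, and ask for general rules for the arm and the bandwidth [6, Sections 2.4 and 4].

Discrete counterparts of the Epanechnikov kernel have since been proposed and compared with other kernels [9–11]. Sharp Fourier inequalities for discrete averages appear in [12,13], where the criterion is smoothness of the output rather than statistical risk. To our knowledge, these works give neither a worst-case efficiency for the risk reduction nor a lower bound for bandwidth formulae. We obtain both. The argument for bandwidth formulae uses the Borsuk–Ulam theorem as in the theory of nonlinear widths [14].

Section 2 states the results, Section 3 illustrates them, and Section 4 discusses their scope. All proofs are in the appendix.

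## 2. Efficiency of discrete kernel estimators

### 2.1. Symmetric kernels and their profiles

A *profile* is a probability vector $w=(w_k)_{k\ge1}$. Every symmetric kernel has the form

$$K_{w,b}(0)=1-b,\qquad K_{w,b}(\pm k)=bw_k/2,\qquad 0\le b\le1.$$

We put $\ell_w(t)=\sum_kw_k(1-\cos kt)$ and $\mu_w=\sum_kk^2w_k\le\infty$. A profile is *convex* if $w_k-2w_{k+1}+w_{k+2}\ge0$ for all $k\ge1$. The geometric profiles of [3] are examples.

The triangular kernel with arm $a\ge1$ and bandwidth $h>0$ is

$$K_{a,h}(k)=\frac{(a+1)^h-|k|^h}{P(a,h)},\qquad |k|\le a,$$

where $P(a,h)$ normalizes it. As in [6], let

$$A(a)=\sum_{k=1}^a\log\frac{a+1}{k},\qquad V(a)=\sum_{k=1}^ak^2\log\frac{a+1}{k}.$$

The mass $b$ of this kernel increases with $h$. As $h\to0$, we have $b\sim2A(a)h$, and the profile tends to the convex profile

$$w^{(a)}_k=\frac{1}{A(a)}\log\frac{a+1}{k},\qquad 1\le k\le a.$$

A subscript $a$ will stand for $w^{(a)}$. Thus $\mu_a=V(a)/A(a)$.

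### 2.2. Gain in global squared error

For either estimator, the *gain* $\Gamma_n(K,f)$ is the mean integrated squared error (MISE) of $\bar f_n$ minus that of the estimator. Norms and inner products of sequences are those of $\ell^2$.

*Nonparametric case.* Here $f$ ranges over the class $\mathcal F$ of p.m.f.s on $\mathbb N$ other than point masses. The error is summed over $\mathbb Z$, so mass sent to negative integers is charged. This agrees with the sum over $\mathbb N$ used in [6] when $f$ vanishes below the arm. Put

$$L_wf(x)=f(x)-\frac12\sum_{k\ne0}w_{|k|}f(x+k),\qquad T_w=1-\langle f,L_wf\rangle,\qquad B_w=\|L_wf\|^2.$$

*Semiparametric case.* Here $f$ ranges over the class $\mathcal W$ of p.m.f.s $f=p(\cdot;\theta)\omega$, where $\theta>0$ is the mean of $f$ and $\omega$ is positive and bounded. The error is summed over $\mathbb N$, and profiles have finite support. Put

$$L_w(\vartheta)f(x)=f(x)-\frac12\sum_{k\ne0,\ k\ge-x}w_{|k|}\frac{p(x;\vartheta)}{p(x+k;\vartheta)}f(x+k).$$

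Writing $L_w$ and $L_w'$ for the value and derivative at $\vartheta=\theta$, let

$$T_w=1-\langle f,L_wf\rangle+\sum_x(x-\theta)f(x)L_w'f(x),\qquad B_w=\|L_wf\|^2.$$

The last term of $T_w$ accounts for the estimation of $\theta$. The following preliminary expansion is of a classical type [3,15].

**PROPOSITION 2.1** *In both cases $B_w>0$, and*

$$G_w(f):=\lim_{n\to\infty}n^2\max_b\Gamma_n(K_{w,b},f)=\max(T_w,0)^2/B_w.$$

*If $2A(a)nh_n\to\beta\in[0,\infty]$, then $n^2\Gamma_n(K_{a,h_n},f)\to2\beta T_a-\beta^2B_a$, read as $-\infty$ when $\beta=\infty$. Consequently $n^2\sup_h\Gamma_n(K_{a,h},f)\to G_a(f)$.*

When $T_a>0$, the optimal bandwidth is thus equivalent to $\beta_a(f)/\{2A(a)n\}$, where $\beta_a=T_a/B_a$.

### 2.3. Choice of the arm and of the kernel

Let $w^*=(4/5,1/5,0,\dots)$. For $b\le5/8$, the kernel $K_{w^*,b}$ is a mixture of the Dirac kernel and the centred binomial kernel $(1,4,6,4,1)/16$. The first theorem holds at every sample size.

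**THEOREM 2.2** *Consider the nonparametric case. Let $K$ be any triangular kernel, or any kernel with a convex profile. For all $n\ge1$ and $f\in\mathcal F$,*

$$\Gamma_n(K,f)\le4\max_{h>0}\Gamma_n(K_{1,h},f)\qquad\text{and}\qquad\Gamma_n(K,f)\le\frac{64}{25}\max_b\Gamma_n(K_{w^*,b},f).$$

To see that neither constant can be lowered, define the worst-case efficiency of a profile by

$$e(w)=\inf_{f\in\mathcal F}\frac{G_w(f)}{\sup_{a\ge1}G_a(f)}.$$

**THEOREM 2.3** *Consider the nonparametric case.*

(i) *Every profile satisfies $e(w)\le\max\{\mu_w,\ell_w(\pi)\}^{-2}\le25/64$. Moreover, $e(w)=25/64$ if and only if $w=w^*$.*

(ii) *For the triangular kernels,*

$$e(w^{(1)})=\frac14,\qquad e(w^{(2)})=\frac{A(2)^2}{V(2)^2}=\left\{\frac{\log(9/2)}{\log(243/16)}\right\}^2=0.3056\ldots,$$

$$\frac49\,\frac{A(a)^2}{V(a)^2}\le e(w^{(a)})\le\frac{A(a)^2}{V(a)^2}<\frac14\qquad(a\ge3).$$

*In particular, $a=2$ is the unique maximin arm.*

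Smooth distributions penalize wide kernels, and distributions that favour even values penalize narrow ones. The profile $w^*$ balances the two losses. With the Poisson start, no such compromise exists.

**THEOREM 2.4** *Consider the semiparametric case, and let $\mathcal P$ be a finite set of finitely supported profiles. For every sufficiently large arm $a$ and every $\varepsilon>0$, there is $f\in\mathcal W$ such that*

$$\sup_x|\omega(x)-1|<\varepsilon\qquad\text{and}\qquad\max_{w\in\mathcal P}G_w(f)<\varepsilon\,G_a(f).$$

This applies to the five arms recommended in [6], even when the best of them is chosen with knowledge of $f$.

### 2.4. Explicit bandwidth formulae

A *formula of order $m$* is a rule $h=H_n(a,R(f))>0$, where $R$ takes values in $\mathbb R^m$ and the functions $H_n$ are arbitrary. We require $R$ to be continuous in a weak sense: $R(f_i)\to R(f)$ whenever $f_i\to f$ pointwise and $f_i=f$ outside a fixed finite set. Equations (7) and (9) of [6] are formulae of order one.

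The best efficiency that such formulae can guarantee over the arms $1,\dots,N$ is

$$E(m,N)=\sup_{R,(H_n)}\ \inf_{f,\ a\le N}\ \liminf_{n\to\infty}\frac{\Gamma_n(K_{a,H_n(a,R(f))},f)}{\sup_h\Gamma_n(K_{a,h},f)}.$$

The infimum runs over pairs with $T_a(f)>0$, which is no restriction in the nonparametric case.

**THEOREM 2.5**

(i) *In the nonparametric case there are absolute constants $c,C>0$ such that, for all $m,N\ge1$,*

$$cN^{-2/m}\le E(m,N)\le CN^{-2/m}.$$

(ii) *In the semiparametric case, $E(m,N)=0$ if $m<N$, and $E(m,N)=1$ if $m\ge N$.*

Hence no change of constants or of the continuous roughness functional makes the formulae of [6] optimal for all arms. Without a start, keeping a fixed positive fraction of the gain as $N$ grows takes of order $\log N$ functionals. With the Poisson start it takes one functional per arm.

## 3. Applications

### 3.1. Comparison of kernels

For the nonparametric estimator, $G_w/(1-\|f\|^2)$ is the limiting number of extra observations that the frequencies need in order to match it, that is, their deficiency [16]. Table 1 gives this number when $f$ is taken to be the observed distribution of two insect data-sets in [6, Table 2].

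*Table 1. Worst-case efficiency and deficiency for the nonparametric estimator.*

| | $a=1$ | $a=2$ | $a=3$ | $w^*$ |
|---|---|---|---|---|
| $\mu_w$ | 1 | 1.809 | 2.851 | 1.6 |
| $\ell_w(\pi)$ | 2 | 1.461 | 1.414 | 1.6 |
| $e(w)$ | 0.250 | 0.306 | $<0.124$ | 0.391 |
| Deficiency, mango | 22.0 | 19.2 | 16.8 | 20.2 |
| Deficiency, avocado | 10.8 | 10.8 | 10.2 | 10.9 |

### 3.2. Product formulae for five arms

The nonparametric bandwidth of [6] is asymptotically a product $k(a)R(f)/n$. Suppose a rule of this form has efficiency at least $1-d^2$, with $0\le d<1$, for arms 1 and 5 and all $f$. By Proposition 2.1, its limiting ratio to the optimal bandwidth lies in $[1-d,1+d]$. Hence $\beta_1/\beta_5$ varies with $f$ by a factor of at most $\{(1+d)/(1-d)\}^2$.

Lemma A.1 below shows that it varies by a factor of at least $\{2\mu_5/\ell_5(\pi)\}^2>8.79^2$. So no product formula guarantees 37% of the attainable gain on the arms $1,\dots,5$.

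## 4. Concluding remarks

Without a parametric start, the choice of arm can improve on arm one by a factor of at most four, and the maximin arm and maximin profile are explicit. With a Poisson start the improvement is unbounded. The proof of Theorem 2.4 gives the reason: each arm $a\ge2$ leaves certain oscillations in the left tail almost free of bias.

For $a\ge3$ we have determined $e(w^{(a)})$ only within a factor $9/4$. The nonparametric guarantees are proved for the error over $\mathbb Z$. The upper bounds on efficiency also hold for the error over $\mathbb N$ and finite-arm kernels, because the test distributions vanish near zero. The semiparametric examples have large means, and $n$ tends to infinity after the example is fixed. Data-driven bandwidths are not covered.

## Appendix

Write $I[g]=(2\pi)^{-1}\int_{-\pi}^{\pi}g(t)\,dt$ and $\widehat K(t)=\sum_kK(k)e^{ikt}$. Let $s(t)=|\sum_xf(x)e^{itx}|^2$ and $c_j=\sum_xf(x)f(x+j)\ge0$. Then

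$$1-s(t)=2\sum_{j\ge1}c_j(1-\cos jt),\qquad 1-c_0=2\sum_{j\ge1}c_j.\tag{1}$$

Put $\langle g_1,g_2\rangle_n=I[g_1g_2\{1+(n-1)s\}]$, with norm $\|\cdot\|_n$.

**Proof of Proposition 2.1** In the nonparametric case, Parseval's identity gives, for $K=K_{w,b}$,

$$n\Gamma_n(K,f)=I[(1-\widehat K^2)(1-s)]-nI[(1-\widehat K)^2s]=2bT_w-b^2\|\ell_w\|_n^2,\tag{2}$$

$$B_w=I[\ell_w^2s]>0,\qquad T_w=1-I[\ell_ws]=\sum_{j\ge1}(2+w_j)c_j\in\left[1-c_0,\tfrac32(1-c_0)\right].\tag{3}$$

Since $\|\ell_w\|_n^2/n=B_w+O(1/n)$, we obtain

$$\Gamma_n(K_{w,b},f)=\frac{2b}{n}\{T_w+o(1)\}-b^2\{B_w+o(1)\},\tag{4}$$

where the $o(1)$ terms do not depend on $b$ and are uniform in $w$.

We now prove (4) in the semiparametric case, uniformly over profiles on $\{1,\dots,a\}$. We have $\hat f_n=\bar f_n-bY_n$ with $Y_n=L_w(\hat\Theta)\bar f_n$, so

$$\Gamma_n=2b\,\mathbb E\langle\bar f_n-f,Y_n\rangle-b^2\,\mathbb E\|Y_n\|^2.$$

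Let $S_kg(x)=g(x+k)(x+k)!/x!$, taken to be zero if $x+k<0$. Then $L_w(\vartheta)g=g-\frac12\sum_{k\ne0}w_{|k|}\vartheta^{-k}S_kg$. Each $S_k\bar f_n$ is an average of independent vectors of norm at most $(1+X_i)^a$, and $f$ has all moments. Hence $\mathbb E\|S_k(\bar f_n-f)\|^4=O(n^{-2})$ and $\mathbb E|\hat\Theta-\theta|^8=O(n^{-4})$. Write

$$Y_n=L_w\bar f_n+(\hat\Theta-\theta)L_w'f+\rho_n.$$

On the event $\hat\Theta\ge\theta/2$, Taylor's formula gives

$$\|\rho_n\|\le C(1+\hat\Theta)^a|\hat\Theta-\theta|\Big\{|\hat\Theta-\theta|+\sum_{|k|\le a}\|S_k(\bar f_n-f)\|\Big\}.$$

The complementary event has exponentially small probability. On it, all $X_i\le n\theta$, and either $\hat\Theta\ge1/n$ or all observations are zero and $Y_n=\bar f_n$. So $\|\rho_n\|$ is polynomially bounded in $n$ there. Hölder's inequality yields $\mathbb E\|\rho_n\|^2=O(n^{-2})$.

It follows that $\mathbb E\|Y_n\|^2\to B_w$. Since $L_w$ has unit diagonal, computing the covariances of the linear terms gives $n\mathbb E\langle\bar f_n-f,Y_n\rangle\to T_w$. This proves (4).

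If $B_w=0$, then $\omega$, extended by zero to negative integers, is bounded and harmonic on $\mathbb N$ for the random walk with step law $K_{w,1}$. This symmetric walk leaves $\mathbb N$ almost surely. Optional stopping gives $\omega=0$, a contradiction.

In both cases, compactness shows that $B_w$ is bounded away from zero, and $T_w$ is bounded, over profiles on $\{1,\dots,a\}$. All the assertions now follow from (4) and the behaviour of $b$ and $w$ described in Section 2.1. ■

**Proof of Theorem 2.2** By (2),

$$\max_bn\Gamma_n(K_{w,b},f)=T_w^2/\|\ell_w\|_n^2.\tag{5}$$

Indeed, the maximizer $T_w/\|\ell_w\|_n^2$ is positive and smaller than $1/I[\ell_w^2]=(1+\frac12\sum w_k^2)^{-1}$. For arm one it therefore lies in $(0,2/3)$, which is the range of $b$ for the kernels $K_{1,h}$.

Put $y=\cos^2(t/2)$, $v=1-\cos t=2(1-y)$, and $q=1-y^2=v(1-v/4)$. We treat the profiles $w=(1-\tau,\tau,0,\dots)$ in two cases:

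- $\tau=0$, with $C_w=2$;
- $1/5\le\tau\le1/3$, with $C_w=1+3\tau$.

Let $g=\ell_w/C_w$. In the first case $g=v/2$. In the second, $g=v(1-\alpha v)$, where $\alpha=2\tau/(1+3\tau)\in[1/4,1/3]$ and $\alpha\ge\tau$. In both, $0\le g\le q$ and $w_1\ge2/3$.

Steps 1–3 show that every convex profile $w'$ satisfies

$$T_{w'}\|g\|_n^2\le T_w\langle\ell_{w'},g\rangle_n.\tag{6}$$

By the Cauchy–Schwarz inequality and (5), this implies

$$\max_b\Gamma_n(K_{w',b},f)\le C_w^2\max_b\Gamma_n(K_{w,b},f).\tag{7}$$

*Step 1: Dirichlet kernels.* Let $D_d=\sin(dt/2)/\{d\sin(t/2)\}$. For $d\ge3$,

$$|D_d|\le\frac{4y-1}{3}\le y\quad\text{if }y\ge\tfrac12,\qquad d^2D_d^2\le\frac1{1-y}\le2\quad\text{if }y\le\tfrac12.\tag{8}$$

The second bound is immediate. For the first, let $y\ge1/2$. Then $D_3=(4y-1)/3$ and $|D_4|=\sqrt y\,(2y-1)\le D_3$. Also

$$15(D_3-D_5)=8(6y-1)(1-y)\ge0,\qquad15(D_3+D_5)=48y^2-16y-2>0.$$

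The inequality $(d+3)|D_{d+3}|\le d|D_d|+3D_3$ extends the bound to all $d\ge3$.

*Step 2: reduction to linear profiles.* We use the classical decomposition of a summable convex sequence,

$$w'_k=\sum_{d>k}(d-k)(w'_{d-1}-2w'_d+w'_{d+1}).$$

It shows that $w'$ is a mixture of the profiles $\varphi^d_k=2(d-k)_+/\{d(d-1)\}$, $d\ge2$. Since (6) is linear in $w'$, it suffices to treat these. Fejér's identity gives

$$\ell_{\varphi^d}=\frac{d}{d-1}(1-D_d^2).\tag{9}$$

For $d\ge3$, (8) implies $d^2D_d^2\le2+(d^2-2)y^2$. Hence

$$\ell_{\varphi^d}\ge\kappa_dq,\qquad\kappa_d=\frac{d^2-2}{d(d-1)}=1+\frac{\varphi_2^d}{2}.\tag{10}$$

Moreover $\varphi^d_1\le2/3\le w_1$, and $2+\varphi_j^d\le2\kappa_d$ for $j\ge2$. So (3) gives $T_{\varphi^d}\le\kappa_dT_w$. Together with (10) and $g\le q$, this proves (6) for $d\ge3$.

*Step 3: the profile $\varphi^2=w^{(1)}$.* Here $\ell_{w'}=v$. The case $\tau=0$ is trivial. Otherwise $T_1-T_w=\tau(c_1-c_2)$, and (6) becomes

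$$\tau(c_1-c_2)\langle v,g\rangle_n\le\alpha T_1\langle v^2,g\rangle_n.$$

Let $\gamma=c_1/c_0\in[0,1]$ and $\gamma_2=c_2/c_0$. Since $\alpha\le1/3$, the product $vg$ increases with $v\in[0,2]$. Chebyshev's association inequality gives

$$\frac{\langle v^2,g\rangle_n}{\langle v,g\rangle_n}\ge\frac{\langle v,1\rangle_n}{\langle1,1\rangle_n}=\frac{1+(n-1)(c_0-c_1)}{1+(n-1)c_0}\ge1-\gamma.$$

As $\alpha\ge\tau$, it remains to prove $c_1-c_2\le(1-\gamma)T_1$. Because $T_1\ge3c_1+2c_2$, it suffices that

$$F:=(3-2\gamma)\gamma_2+2\gamma-3\gamma^2\ge0.$$

- If $\gamma\le2/3$, this follows from $\gamma_2\ge0$.
- If $2/3\le\gamma\le3/4$, use $\|f*(1,-2,2,-1)\|^2=10c_0-16c_1+8c_2-2c_3\ge0$. Since $c_3\ge0$, we get $\gamma_2\ge2\gamma-5/4$. With $3-2\gamma\ge1$, this gives $F\ge3(\gamma-\frac12)(\frac56-\gamma)\ge0$.
- If $\gamma\ge3/4$, then $\|f*(1,-2\gamma,1)\|^2\ge0$ gives $\gamma_2\ge2\gamma^2-1$. Hence $F\ge(4\gamma-3)(1-\gamma^2)\ge0$.

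This proves (6) and (7). Taking $\tau=0$ and $\tau=1/5$ settles the theorem for convex profiles, which include those of $K_{a,h}$ when $h\le1$ or $a=1$.

*Step 4: $K=K_{a,h}$ with $a\ge2$ and $h>1$.* This kernel is a mixture of the uniform laws on $\{-j,\dots,j\}$, $0\le j\le a$. Their transforms are $D_{2j+1}$ and their weights are $(2j+1)\{(j+1)^h-j^h\}/P(a,h)$. Thus $P(a,h)\ge(a+1)^2$, and $j=0$ has weight at most $1/9$.

For odd $d\ge3$ we have $D_d\le(1+2y^2)/3$. This follows from $4y-1\le1+2y^2$ if $d=3$ or $y\ge1/2$, and from $\sqrt2/5<1/3$ otherwise. Hence $1-\widehat K\ge\frac89\cdot\frac23q=\frac{16}{27}q$, and (2) gives

$$n\Gamma_n(K,f)\le1-c_0-n(16/27)^2I[q^2s].$$

Take $K'=K_{w,b}$ with $b=16/(27C_w^2)$. Since $K'\ge0$, we have $I[\widehat{K'}^2\cos jt]\ge0$ for all $j$. So (1) and (2) give

$$C_w^2\,n\Gamma_n(K',f)\ge C_w^2(1-\|K'\|^2)(1-c_0)-n(16/27)^2I[g^2s].$$

Here $1-\|K'\|^2=2b-b^2(1+\frac12\sum w_k^2)$. The factor $C_w^2(1-\|K'\|^2)$ equals $768/729$ for $\tau=0$ and $730/729$ for $\tau=1/5$. Both exceed one, and $g\le q$. Therefore $\Gamma_n(K,f)\le C_w^2\Gamma_n(K',f)$. ■

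**LEMMA A.1** *Let $\chi$ be a smooth probability density supported in $[1,2]$, and let $t_j\in(0,\pi]$ be finitely many distinct numbers. For $\sum|\xi_j|\le1/2$, define the p.m.f.*

$$f_{M,\xi}(x)=Z^{-1}\chi(x/M)\Big\{1+\sum_j\xi_j\cos t_jx\Big\}.$$

*In the nonparametric case, for each profile $w$, as $M\to\infty$ and uniformly in $\xi$,*

$$T_w\to1,\qquad MB_w\to\Big(\int\chi^2\Big)\sum_j\nu_j\xi_j^2\ell_w(t_j)^2,$$

*where $\nu_j=1/2$ if $t_j<\pi$ and $\nu_j=1$ if $t_j=\pi$. For $\xi=0$, $\liminf B_w/B_1\ge\mu_w^2$.*

**Proof** Put $\chi_M(x)=\chi(x/M)$. Summation by parts shows that $\sum_x\chi_M(x)e^{itx}$ and $\sum_x\chi_M(x)^2e^{itx}$ are $O(1)$ for fixed $t\notin2\pi\mathbb Z$. Thus $Z\sim M$, $c_0\to0$ and $T_w\to1$. By dominated convergence,

$$\|L_w(\chi_Me^{it\cdot})-\ell_w(t)\chi_Me^{it\cdot}\|\le\sum_kw_k\|\chi_M(\cdot+k)-\chi_M\|=o(\sqrt M).$$

Apply this at $t=0$ and $t=\pm t_j$. The cross terms between distinct frequencies are $O(1)$, which gives the limit of $MB_w$.

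For $\xi=0$, Riemann sums give $M^5B_1\to\frac14\int(\chi'')^2$. Substitute $t=u/M$ in $B_w=I[\ell_w^2s]$. For $u\ne0$ we have $\liminf M^2\ell_w(u/M)\ge\mu_wu^2/2$ and $s(u/M)\to|\widehat\chi(u)|^2$. Fatou's lemma and Plancherel's identity give $\liminf M^5B_w\ge\frac14\mu_w^2\int(\chi'')^2$. ■

**Proof of Theorem 2.3** We first record that

$$a/2\le A(a)\le a,\qquad w_k^{(a)}\ge\tfrac12\varphi_k^{a+1}.\tag{11}$$

These follow from $\log\{(a+1)/k\}\ge1-k/(a+1)$ and $A(a)-A(a-1)=a\log(1+1/a)\le1$.

(i) Lemma A.1 with $\xi=0$ gives $e(w)\le\mu_w^{-2}$. With the single frequency $\pi$, it gives $e(w)\ell_w(\pi)^2\le\ell_a(\pi)^2$ for every $a$. Since $w^{(a)}$ is decreasing, $1\le\ell_a(\pi)\le1+w_1^{(a)}$, and $w_1^{(a)}\to0$ by (11). Hence $e(w)\ell_w(\pi)^2\le1$.

Now $\mu_w\ge4-3w_1$ and $\ell_w(\pi)\ge2w_1$, so the larger of $\mu_w$ and $\ell_w(\pi)$ is at least $8/5$. Equality forces $w_1=4/5$ and $w_2=1/5$. Conversely, letting $n\to\infty$ in (7) gives $e(w^*)\ge25/64$.

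(ii) Arm one has $\tau=0$ and $\ell_1(\pi)=2$. Arm two has $\tau=\log(3/2)/\log(9/2)\in[1/5,1/3]$ and $C_w=\mu_2$. In both cases the limit of (7) matches the bound in (i).

The weight $w_1^{(a)}$ decreases with $a$, because $1/w_1^{(a)}=\sum_{k\le a}\{1-\log k/\log(a+1)\}$. Since $w_1^{(3)}<0.6$, we get $\mu_a>2$ for $a\ge3$. This proves the upper bound.

By (8), and directly for $k\le2$, we have $k^2D_k^2\le1+(k^2-1)y$. As $1-\cos kt=k^2D_k^2v$, it follows for $a\ge3$ that

$$\ell_a\le v\{1+(\mu_a-1)y\}\le\mu_av(1+y)/2=\mu_aq.$$

By (10) and $v\ge q$, every convex profile has $\ell_{w'}\ge q$. Thus $B_a\le\mu_a^2B_{a'}$ for all $a'$, while $T_a\ge\frac23T_{a'}$ by (3). This proves the lower bound. ■

For $0<r<1$ and a sequence $u$ on $\mathbb Z$, put

$$\Lambda_{w,r}u(x)=u(x)-\frac12\sum_{k\ne0}w_{|k|}r^ku(x+k).$$

**LEMMA A.2** *Let $r_1,\dots,r_J\in(0,1)$ be distinct. Let $u$ be real and finitely supported, with $\sum u(x)=\sum xu(x)=0$. Put $\eta=\exp(-\theta+\sqrt\theta)$ and*

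$$f_{\theta,\xi}(x)=p(x;\theta)+\eta\sum_j\xi_ju(x-\lfloor r_j\theta\rfloor),$$

*with $\xi$ in a bounded set. For large $\theta$ this is a member of $\mathcal W$ with mean $\theta$. In the semiparametric case, for each finitely supported $w$, as $\theta\to\infty$ and uniformly in $\xi$,*

$$\sup|\omega-1|\to0,\qquad T_w\to1,\qquad\eta^{-2}B_w\to\sum_j\xi_j^2\|\Lambda_{w,r_j}u\|^2.$$

**Proof** The perturbation changes neither the mass nor the mean. For $x=r_j\theta+O(1)$, we have $p(x;\theta)\ge e^{-\theta}(\theta/x)^x\ge e^{-\theta+c\theta}$ with $c>0$. Hence $\sup|\omega-1|\to0$.

Let $w$ be supported in $\{1,\dots,a\}$. Once $0<\omega\le2$, we have $|L_wf|\le2p(\cdot;\theta)$ and $|L_w'f|\le2a\,p(\cdot;\theta)/\theta$. Since $\mathbb E|X_1-\theta|\le2\theta$, we get $|T_w-1|\le(2+4a)\max_xp(x;\theta)\to0$.

The sequence $L_wp(\cdot;\theta)$ vanishes for $x\ge a$, so its norm is $O(\theta^ae^{-\theta})=o(\eta)$. The images of the $J$ perturbations eventually have disjoint supports. On the $j$th support, $p(x;\theta)/p(x+k;\theta)\to r_j^k$. This gives the last limit. ■

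**Proof of Theorem 2.4** Let $\lambda_w(z)=1-\frac12\sum_kw_k(z^k+z^{-k})$. The polynomial $z^a\lambda_a(z)$ has $2a$ nonzero roots, invariant under $z\mapsto1/z$. Its only root on the unit circle or the positive axis is $z=1$, of multiplicity exactly two. So for $a\ge2$ it has a root $z=re^{it}$ with $0<r<1$ and $0<t\le\pi$.

For fixed $z$ with $0<|z|<1$, as $a\to\infty$,

$$-2aA(a)z^a\lambda_a(z)=\sum_{j=1}^aa\log\Big(\frac{a+1}{a+1-j}\Big)z^{j-1}+O(a^2|z|^a)\longrightarrow\frac1{(1-z)^2}.$$

Indeed, the $j$th coefficient tends to $j$ and is at most $aj/(a+1-j)\le j^2$. So each such $z$ is a root of only finitely many $\lambda_a$. The functions $\lambda_w$, $w\in\mathcal P$, have finitely many roots in total. Hence, for every large $a$, the root $z=re^{it}$ of $\lambda_a$ chosen above is a root of none of them.

Let $u$ be the centred second difference of $\cos(tx)\mathbf 1_{\{0\le x<M\}}$. It satisfies the conditions of Lemma A.2. Apart from a bounded number of bounded terms near the two ends, $\Lambda_{w,r}u$ vanishes outside $[0,M)$ and equals

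$$-2(1-\cos t)\operatorname{Re}\{\lambda_w(z)e^{itx}\}$$

inside. Therefore $\|\Lambda_{a,r}u\|^2=O(1)$ as $M\to\infty$. For $w\in\mathcal P$, on the other hand, $\|\Lambda_{w,r}u\|^2\ge cM$ for large $M$; when $t=\pi$ this uses that $\lambda_w(z)$ is real.

Apply Lemma A.2 with $J=1$, $r_1=r$ and $\xi_1=1$. It gives $\lim_{\theta\to\infty}G_w/G_a=O(1/M)$ for $w\in\mathcal P$. Choose $M$ large, and then $\theta$ large. ■

**Proof of Theorem 2.5** Both upper bounds rest on two observations.

First, suppose that $R(f)=R(f')$ and $\beta_a(f)\ge D\beta_a(f')>0$ for some $a\le N$. The formula assigns the same bandwidths $h_n$ to $f$ and $f'$. Pass to a subsequence along which $2A(a)nh_n\to\beta\in[0,\infty]$. By Proposition 2.1, the limiting efficiency is $2\beta/\beta_a-(\beta/\beta_a)^2$. If $\beta\ge2\beta_a(f')$, this is at most zero at $f'$. Otherwise it is at most $4/D$ at $f$. So the formula guarantees at most $4/D$.

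Second, let $\mathcal S$ be the boundary of $[-1,1]^{m+1}$. For $Q\ge2$ and $\zeta\in\mathcal S$,

$$\sum_jQ^{\zeta_j-2|i-j|}\ \begin{cases}\ge Q&\text{if }\zeta_i=1,\\ \le4/Q&\text{if }\zeta_i=-1.\end{cases}\tag{12}$$

The same bounds hold with $(i-j)^2$ in place of $|i-j|$. By the Borsuk–Ulam theorem, every continuous map $\mathcal S\to\mathbb R^m$ takes the same value at some pair $\zeta,-\zeta$. Some coordinate of this $\zeta$ equals $\pm1$.

(i) In this part, $\asymp$ denotes bounds with absolute constants. We have

$$\ell_a(t)\asymp\min(1,a^2t^2),\qquad|t|\le\pi.\tag{13}$$

The upper bound is immediate. For the lower bound, (11) gives $\ell_a\ge\frac12\ell_{\varphi^d}$ with $d=a+1$. If $d|t|\le3\pi/2$, use $1-\cos kt\ge ck^2t^2$ and $\mu_{\varphi^d}=d(d+1)/6$. Otherwise $|D_d|\le\pi/(d|t|)\le2/3$, and (9) applies.

*Upper bound.* Put $Q=N^{1/m}$. Since $E(m,N)\le1$, we may assume $Q\ge2$. In Lemma A.1, take

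$$t_j=Q^{-j},\qquad\xi_j=(\delta Q^{2j+\zeta_j})^{1/2},\qquad0\le j\le m,$$

with $\delta>0$ so small that $\sum\xi_j\le1/2$ on $\mathcal S$. Let $a_i=\lfloor Q^i\rfloor\le N$ for $0\le i\le m$. For one sufficiently large $M$, uniformly in $\zeta$ and $i$, we have $T_{a_i}\asymp1$ and

$$\frac{MB_{a_i}}{\delta}\asymp\sum_jQ^{2j+\zeta_j}\min(1,Q^{4(i-j)})=Q^{2i}\sum_jQ^{\zeta_j-2|i-j|}.$$

The map $\zeta\mapsto R(f_{M,\xi})$ is continuous, so it agrees at an antipodal pair. By (12), for some $i$ the two values of $\beta_{a_i}$ differ by a factor of at least $cQ^2$. The first observation gives $E(m,N)\le CQ^{-2}$.

*Lower bound.* For real $x\ge1$, let

$$\psi_f(x)=\frac{(1-c_0)x^2}{I[\min(1,x^4t^4)s]}.$$

By (3) and (13), $a^2\beta_a\asymp\psi_f(a)$. For $x\le x'$, the ratio $\psi_f(x)/\psi_f(x')$ lies between $(x/x')^2$ and $(x'/x)^2$.

Take the continuous functionals $R_j(f)=\psi_f(N^{(2j-1)/(2m)})$, $1\le j\le m$. Each $a\le N$ is within a factor $N^{1/(2m)}$ of one of these nodes, say the $j$th. Thus

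$$C^{-1}N^{-1/m}R_j\le a^2\beta_a\le CN^{1/m}R_j.$$

Choose $h=\beta/\{2A(a)n\}$ with $\beta=C^{-1}N^{-1/m}R_j/a^2$. Then $\varrho=\beta/\beta_a$ lies in $[C^{-2}N^{-2/m},1]$, and the efficiency is $2\varrho-\varrho^2\ge\varrho$.

(ii) Let $m<N$. In Lemma A.2, take $u=(1,-2,1)$ and

$$r_j=Q^{-2j},\qquad\xi_j=Q^{\zeta_j/2-j^2},\qquad1\le j\le m+1,$$

where $Q$ is now a free parameter. As $r\to0$, $r^{2a}\|\Lambda_{a,r}u\|^2\to\frac32(w_a^{(a)})^2>0$. Choose $Q$ large, and then $\theta$ large. For $a\le m+1$ and all $\zeta\in\mathcal S$, we obtain $T_a\asymp1$ and

$$\eta^{-2}B_a\asymp\sum_jQ^{\zeta_j-2j^2+4aj}=Q^{2a^2}\sum_jQ^{\zeta_j-2(j-a)^2},$$

with constants that now depend only on $m$. The map $\zeta\mapsto R(f_{\theta,\xi})$ is continuous, so the two observations give $E(m,N)\le C_mQ^{-2}$. Letting $Q\to\infty$ yields $E(m,N)\le0$. The rule $h=n^{-2}$ has efficiency zero, so $E(m,N)=0$.

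If $m\ge N$, take $R_a=\beta_a$ for $a\le N$. These functionals are continuous, as the expression of $L_a$ through $\theta$ and the operators $S_k$ shows. Where $R_a>0$, the rule $h=R_a/\{2A(a)n\}$ has efficiency one by Proposition 2.1. ■
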